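# A Short Proof of the Matrix Cube Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Cube Theorem of Ben-Tal, Nemirovski and Roos bounds the conservatism of a tractable approximation to a semi-infinite LMI with scalar and full perturbation blocks. We give a short, self-contained proof, under the harmless assumption that blocks with zero left factor have been deleted. The constants are retained, as is exactness for a single block. One separating hyperplane reduces the theorem to an inequality between traces. For both kinds of blocks, this inequality follows from one Gaussian estimate, proved by averaging cyclic shifts.

1. Semi-infinite LMIs and their approximations
   - The problem
   - Earlier work
2. The Matrix Cube Theorem and its proof
3. The complex case

## 1. Semi-infinite LMIs and their approximations

Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_2$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|B\|_1$ is the sum of the singular values of $B$.

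### The problem

Given an uncertainty level $\rho\ge0$, we want $x$ to satisfy

$$
\mathcal A_0(x)+\rho\sum_{k=1}^K\big[L_k^T\Delta_kR_k(x)+R_k^T(x)\Delta_k^TL_k\big]\succeq0
\quad\text{for all admissible }\Delta_1,\dots,\Delta_K. \tag{R[$\rho$]}
$$

Here:

- $\mathcal A_0(x)\in\mathbf S^m$ and $R_k(x)\in\mathbb R^{d_k\times m}$ are affine in $x$, and $L_k\in\mathbb R^{d_k\times m}$.
- A matrix $\Delta_k\in\mathbb R^{d_k\times d_k}$ is admissible if $\|\Delta_k\|\le1$ and, when $k\in\mathcal I_s$, it is a multiple of the identity.
- Blocks with $k\in\mathcal I_s$ are called *scalar*, and the others *full*.

Such constraints arise in robust optimization and in Lyapunov stability analysis. Checking them is NP-hard in general [1, 2], so one replaces them by finite systems of LMIs.

**Definition.** A system of LMIs in $x$ and auxiliary variables is an *approximation* of (R[$\rho$]) if the $x$-part of each of its solutions satisfies (R[$\rho$]). It is *tight within the factor* $\theta$ if every $x$ that satisfies (R[$\theta\rho$]) extends to one of its solutions.

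**Remark.** A block with $L_k=0$ has no effect on (R[$\rho$]). We delete such blocks and assume from now on that **all $L_k\neq0$**. The theorem needs this convention, although [1] does not display it. For one full $1\times1$ block with $\mathcal A_0=L_1=0$ and $R_1=1$, the semi-infinite LMI holds at every level, while the system (A[1]) below has no solution.

### Earlier work

Ben-Tal and Nemirovski [2] treated scalar blocks. The theorem below is due to Ben-Tal, Nemirovski and Roos [3], and we follow its formulation in [1]; see also [4]. The plan of dualizing and then testing on a Gaussian vector is theirs, and we keep it. The simplification lies in what is needed to carry it out.

| Step | Existing proof | Present proof |
|---|---|---|
| Dualization | Form the dual semidefinite program and eliminate its multipliers | Separate once, change coordinates, and substitute explicit matrices |
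| Scalar blocks | Define the factor as a minimum over all spectra of a given rank, then evaluate or estimate it | Average the cyclic shifts of one spectrum |
| Full blocks | A second Gaussian inequality | Jensen's inequality applied to the scalar estimate |
| One full block | The exact LMI description of a full block (Petersen's lemma [7], a consequence of the S-Lemma) | The same trace inequality, tested on random signs |

The key observation concerns $L_k^TR_k+R_k^TL_k$. Earlier proofs use that its rank is at most $2d_k$. We use that it has *at most $d_k$ eigenvalues of each sign*, so that no comparison between different sign patterns is needed.

That comparison was carried out by Helton, Klep, McCullough and Schweighofer [5] through an extended study of beta distributions. The Gamma-function formula below is theirs [5, Theorem 1.2, with $d=2\mu$]. We neither use nor reprove their result for arbitrary matrices of a given rank.

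Symmetrizing the coefficients of a Gaussian form is a known device. It appears in [5], and in Bluhm and Nechita [6, Section 6], where one of the arguments is credited to Barthe. From memory, I also credit the reduction of full blocks to rank one to [3, 4], where it is done by a concavity argument. The random signs in step E come from a standard proof of the S-Lemma [8].

## 2. The Matrix Cube Theorem and its proof

**Matrix Cube Theorem** [Ben-Tal, Nemirovski, Roos]. *Assume that all $L_k\ne0$. Let $\mu=\max_{k\in\mathcal I_s}d_k$, with $\mu=1$ if $\mathcal I_s=\emptyset$. The system in the variables $x$, $X_k\in\mathbf S^m$, $\lambda_k\in\mathbb R$*

$$
\begin{array}{lll}
(a)& X_k\succeq\pm\big[L_k^TR_k(x)+R_k^T(x)L_k\big], & k\in\mathcal I_s,\\[4pt]
(b)& \begin{bmatrix}X_k-\lambda_kL_k^TL_k&R_k^T(x)\\ R_k(x)&\lambda_kI_{d_k}\end{bmatrix}\succeq0, & k\notin\mathcal I_s,\\[10pt]
(c)& \mathcal A_0(x)\succeq\rho\sum_kX_k
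\end{array}\tag{A[$\rho$]}
$$

*is an approximation of* (R[$\rho$]), *tight within the factor*

$$
\vartheta(\mu)=\sqrt\pi\,\frac{\Gamma(1+\mu/2)}{\Gamma((1+\mu)/2)}.
$$

*One has $\vartheta(1)=\pi/2$, $\vartheta(2)=2$ and $\vartheta(\mu)\le\frac\pi2\sqrt\mu<\sqrt{2\pi\mu}$. If $K=1$, the approximation is exact.*

**Proof.** Fix $x$ and write $A=\mathcal A_0(x)$, $R_k=R_k(x)$, $B_k=L_k^TR_k+R_k^TL_k$. We drop the index $k$ when discussing one block. Put

$$
f_k(\xi)=\max_{\Delta_k\text{ admissible}}2\xi^TL_k^T\Delta_kR_k\xi=
\begin{cases}|\xi^TB_k\xi|,&k\in\mathcal I_s,\\ 2\|L_k\xi\|_2\|R_k\xi\|_2,&k\notin\mathcal I_s.\end{cases}
$$

The blocks vary independently over sets that are symmetric about $0$. Hence, for any $\sigma\ge 0$,

$$
x\text{ satisfies (R[}\sigma\text{])}\iff \xi^TA\xi\ge\sigma\sum_kf_k(\xi)\quad\forall\xi. \tag{1}
$$

Call $X_k$ a *majorant* of block $k$ if it satisfies (a), respectively (b) for some $\lambda_k$. Each block has an explicit majorant:

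$$
\begin{array}{lll}
\text{scalar:}&\bar X=(B^2)^{1/2},&\operatorname{Tr}\bar X=\|B\|_1;\\[3pt]
\text{full:}&\bar X=\lambda L^TL+\lambda^{-1}R^TR,\quad\lambda=\|R\|_2/\|L\|_2,\quad&\operatorname{Tr}\bar X=2\|L\|_2\|R\|_2.
\end{array}\tag{2}
$$

In the full case, the matrix in (b) equals $\lambda^{-1}[R,\lambda I]^T[R,\lambda I]\succeq0$. If $R=0$, take $\bar X=0$ and $\lambda=0$ instead. In particular, at $\rho=0$ both systems just say $A\succeq0$, so we may assume $\rho>0$.

**A. The system is an approximation.** Every majorant satisfies $\xi^TX\xi\ge f(\xi)\ge0$. For a scalar block this is (a). For a full block, (b) gives $\lambda\ge0$, and evaluating (b) at the vector $(\xi,-\Delta^TL\xi)$ gives

$$
\xi^TX\xi-2\xi^TL^T\Delta R\xi\ \ge\ \lambda\big(\|L\xi\|_2^2-\|\Delta^TL\xi\|_2^2\big)\ \ge\ 0 .
$$

Thus (c) implies (1) with $\sigma=\rho$.

**B. Reduction to traces.** From now on, suppose that $x$ does not extend to a solution of (A[$\rho$]). This means that $A$ lies outside the convex set

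$$
\mathcal C=\Big\{Y\in\mathbf S^m:\ Y\succeq\rho\sum_kX_k\ \text{ for some majorants }X_1,\dots,X_K\Big\}.
$$

This set is closed. Indeed, the inequalities $0\preceq\rho X_k\preceq Y$ and $0\preceq\lambda_kL_k^TL_k\preceq X_k$ keep all $X_k$ and $\lambda_k$ bounded when $Y$ is bounded, so we can pass to convergent subsequences. Hence there are $Z\in\mathbf S^m$ and $\gamma\in\mathbb R$ with

$$
\operatorname{Tr}(ZA)<\gamma\le\operatorname{Tr}(ZY)\qquad\forall Y\in\mathcal C.
$$

Since $\mathcal C$ is stable under adding positive semidefinite matrices, $Z\succeq0$. Since all $Y\in\mathcal C$ are positive semidefinite, both inequalities survive adding a small positive multiple of $I$ to $Z$. So we may take $Z=SS^T$ with $S$ invertible.

The change of coordinates

$$
(A,\ L_k,\ R_k,\ X_k)\mapsto(S^TAS,\ L_kS,\ R_kS,\ S^TX_kS)
$$

preserves (a), (b), (c) and the inequality in (1), and it turns $\operatorname{Tr}(Z\,\cdot)$ into $\operatorname{Tr}(\cdot)$. We may therefore assume $Z=I$. Taking $Y=\rho\sum_k\bar X_k$, with the majorants (2) formed in the new coordinates, we obtain

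$$
\operatorname{Tr}A<\rho\sum_k\operatorname{Tr}\bar X_k. \tag{3}
$$

**C. The Gaussian estimate.**

**Lemma.** *Let $\xi\sim\mathcal N(0,I_m)$, and let $B\in\mathbf S^m$ have at most $\mu$ positive and at most $\mu$ negative eigenvalues. Then $\|B\|_1\le\vartheta(\mu)\,\mathbf E|\xi^TB\xi|$.*

*Proof.* Diagonalize $B$ and list its eigenvalues with alternating signs, inserting zeros where needed. This gives $c\in\mathbb R_+^{2\mu}$ with $\sum_jc_j=\|B\|_1$ and

$$
\mathbf E|\xi^TB\xi|=F(c):=\mathbf E\Big|\sum_{j=1}^{2\mu}(-1)^jc_j\eta_j^2\Big|,\qquad\eta\sim\mathcal N(0,I_{2\mu}).
$$

The function $F$ is convex and positively homogeneous. It is invariant under a cyclic shift of $c$, which only relabels the $\eta_j$ and changes the sign of the sum. Averaging the $2\mu$ shifts gives

$$
F(c)\ge\frac{\|B\|_1}{2\mu}\,F(1,\dots,1).
$$

Write $\eta_{2i}^2-\eta_{2i-1}^2=2g_ih_i$, where $g_i,h_i=(\eta_{2i}\pm\eta_{2i-1})/\sqrt2$. Then $g,h$ are independent $\mathcal N(0,I_\mu)$ vectors. Conditioning on $g$, and using $\mathbf E\|g\|_2=\sqrt2\,\Gamma(\frac{\mu+1}2)/\Gamma(\frac\mu2)$, we get

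$$
\frac{F(1,\dots,1)}{2\mu}=\frac{\mathbf E|g^Th|}{\mu}=\sqrt{\frac2\pi}\;\frac{\mathbf E\|g\|_2}{\mu}=\frac1{\vartheta(\mu)}.\qquad\square \tag{4}
$$

The values $\vartheta(1)=\pi/2$ and $\vartheta(2)=2$ are read off the formula. The bound $\vartheta(\mu)\le\frac\pi2\sqrt\mu$ follows from (4), since $\mathbf E\|g\|_2\ge\mu^{-1/2}\sum_i\mathbf E|g_i|=\sqrt{2\mu/\pi}$.

**D. Tightness.** Let $\xi\sim\mathcal N(0,I_m)$ and $\vartheta=\vartheta(\mu)$. We claim that every block satisfies

$$
\operatorname{Tr}\bar X\le\vartheta\,\mathbf Ef(\xi). \tag{5}
$$

- *Scalar block.* The form $\xi^TB\xi$ vanishes on $\ker L$, which has codimension at most $\mu$. It therefore cannot be definite on a subspace of dimension $\mu+1$. So the Lemma applies to $B$, and this is (5).

- *Full block.* For vectors $l,r$, the matrix $lr^T+rl^T$ has eigenvalues $l^Tr\pm\|l\|_2\|r\|_2$, apart from zeros. The Lemma thus gives $\mathbf E|l^T\xi|\,|r^T\xi|\ge\|l\|_2\|r\|_2/\vartheta$. Apply this to the rows $l_i^T$ of $L$ and $r_j^T$ of $R$, and use Jensen's inequality for the Frobenius norm:

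$$
\mathbf E\|L\xi\|_2\|R\xi\|_2=\mathbf E\Big\|\big[\,|l_i^T\xi|\,|r_j^T\xi|\,\big]_{ij}\Big\|_2\ge\Big\|\big[\,\mathbf E|l_i^T\xi|\,|r_j^T\xi|\,\big]_{ij}\Big\|_2\ge\frac{\|L\|_2\|R\|_2}{\vartheta}. \tag{6}
$$

This proves (5) for both kinds of blocks. By (3) and (5),

$$
\mathbf E\,\xi^TA\xi=\operatorname{Tr}A<\vartheta\rho\,\mathbf E\sum_kf_k(\xi).
$$

Some realization of $\xi$ therefore violates (1) with $\sigma=\vartheta\rho$, so $x$ does not satisfy (R[$\vartheta\rho$]).

**E. A single block.** Let $K=1$. We must show that $x$ already violates (R[$\rho$]). If the block is scalar, this is immediate, since otherwise $X_1=A/\rho$ would solve (A[$\rho$]).

Let the block be full. If $R=0$, then (3) says $\operatorname{Tr}A<0$, and we are done. Otherwise, with $\lambda$ from (2), the matrix $D=\lambda L^TL-\lambda^{-1}R^TR$ has trace zero. Let $\xi$ have independent, uniform $\pm1$ coordinates in an orthonormal eigenbasis of $D$.

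Then $\xi^TD\xi=\operatorname{Tr}D=0$ for every realization. That is, $\lambda\|L\xi\|_2^2=\lambda^{-1}\|R\xi\|_2^2$, and hence $f(\xi)=\xi^T\bar X\xi$. Since $\mathbf E\xi\xi^T=I$, inequality (3) reads $\mathbf E\,\xi^TA\xi<\rho\,\mathbf Ef(\xi)$. So (1) fails with $\sigma=\rho$. $\blacksquare$

**Remark.** Nothing is lost in the constant, for any $\mu$. By (4), the Lemma is an equality for $B=\operatorname{Diag}\{I_\mu,-I_\mu\}$. Hence every function for which the Gaussian lemma of [1] holds is at least the $\vartheta$ used here.

## 3. The complex case

Now let the data and perturbations be complex, with conjugate transposes in place of transposes and with $\mathcal A_0(x)$ and $X_k$ Hermitian. A block may be real scalar, complex scalar or full. Real scalar and full blocks keep the constraints (a) and (b). A complex scalar block receives a Hermitian variable $V_k$ and the constraint

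$$
\begin{bmatrix}X_k-V_k&M_k\\M_k^H&V_k\end{bmatrix}\succeq0,\qquad M_k=L_k^HR_k(x). \tag{7}
$$

**Matrix Cube Theorem, Complex Case** [1, 3]. *Assume that all $L_k\neq0$. The resulting system is an approximation of* (R[$\rho$]). *If all blocks are full, it is tight within the factor $4/\pi$. Otherwise it is tight within the factor $\sqrt2\,\vartheta(2\mu)\le\pi\sqrt\mu$, where $\mu$ is the largest size of a scalar block of either kind.*

**Proof.** For a complex scalar block, $f(\xi)=2|\xi^HM\xi|$. Evaluating (7) at $(\xi,-\delta\xi)$ with $|\delta|=1$ gives $\xi^HX\xi\ge f(\xi)$. Also, (7) implies $0\preceq V\preceq X$. A singular value decomposition $M=\sum_i s_iu_iv_i^H$ supplies the majorant

$$
\bar X=\sum_is_i(u_iu_i^H+v_iv_i^H),\qquad V=\sum_is_iv_iv_i^H,\qquad\operatorname{Tr}\bar X=2\|M\|_1 .
$$

Steps A and B now apply as before, with $V\mapsto S^HVS$ in the change of coordinates. It remains to prove (5), with the stated factor, for a standard complex Gaussian vector $\xi$, normalized by $\mathbf E\xi\xi^H=I$.

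- *Real scalar block.* As before, $B$ has at most $\mu$ eigenvalues of each sign. In an eigenbasis of $B$, each $|\xi_j|^2$ is half the sum of the squares of two independent real standard Gaussians. The Lemma therefore gives $\|B\|_1\le\vartheta(2\mu)\,\mathbf E|\xi^HB\xi|$.

- *Complex scalar block.* Write $2M=B+iB'$ with $B,B'$ Hermitian. Both forms vanish on $\ker L$, so the previous estimate applies to both:
$$
2\|M\|_1\le\|B\|_1+\|B'\|_1\le\vartheta(2\mu)\,\mathbf E\big(|\xi^HB\xi|+|\xi^HB'\xi|\big)\le\sqrt2\,\vartheta(2\mu)\,\mathbf Ef(\xi).
$$

- *Full block.* By the Jensen step (6), it suffices to show $\mathbf E|l^H\xi|\,|r^H\xi|\ge\pi/4$ for unit vectors $l,r$. Multiply $r$ by a phase to make $l^Hr$ real. Then $l+r\perp l-r$, so $(l^H\xi)(r^H\xi)$ is distributed as $tu^2-(1-t)v^2$, where $t\in[0,1]$ and $u,v$ are independent standard complex Gaussians. Exchanging $u$ and $v$ and subtracting gives
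$$
2\,\mathbf E|tu^2-(1-t)v^2|\ \ge\ \mathbf E|u^2-v^2|=\mathbf E|u+v|\;\mathbf E|u-v|=\frac\pi2 .
$$

By (4), $\vartheta\ge1$, so $4/\pi<\sqrt2\le\sqrt2\,\vartheta(2\mu)$. Thus the stated factor serves all blocks at once, and the proof ends as in step D. $\blacksquare$
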